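\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Limits of Inertia in Cyclic Coordinate Descent: Non-ergodic Lower Bounds on Convex Quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cyclic coordinate proximal inertial gradient descent and iPALM add an inertial term to each block update. We ask whether this term can give an accelerated rate, as it does for FISTA. The answer is negative in three settings, already for convex quadratics. First, let the inertial parameters lie in $[0,1]$ and the normalized stepsizes in $[0,2]$, and let all coordinates share them within a sweep. We construct one quadratic in $O(N^{5/2}\log N)$ variables on which every such schedule, adaptive or not, has error $\Omega(LR^2/N)$ after $N$ sweeps. Here $L$ is the smoothness constant and $R$ is the initial distance to the minimizer. Second, for any $m\geq3$ blocks, block-dependent schedules of bounded variation with stepsizes bounded away from zero cannot improve on the order $m/k$. This order is attained on quadratics without inertia. Third, for $m\geq 3$ blocks and small strong convexity constant $\mu$, no time-invariant linear block rule, whatever its memory, has a convergence factor below $1-(2+o(1))\mu\tan(\pi/m)$. Plain relaxation attains $1-(1-o(1))\mu\tan(\pi/m)$, so memory gains at most a factor of two as $\mu\to0$.
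\end{abstract}

\begin{IEEEkeywords}
Proximal inertial gradient descent; Heavy-ball method; iPALM; Cyclic coordinate descent; Lower complexity bounds
\end{IEEEkeywords}

\section{Introduction}
We consider the multi-block composite problem
\begin{equation}\label{model}
\min_{x_1,\ldots,x_m}\Big\{F(x):=f(x_1,\ldots,x_m)+\sum_{i=1}^m g_i(x_i)\Big\},
\end{equation}
where $f$ and $g_i$ are convex and $\nabla_i f$ is $L_i$-Lipschitz in $x_i$. Put $v^k:=x^k-x^{k-1}$, with $x^{-1}=x^0$. One \emph{sweep} of the cyclic inertial method computes, for $i=1,\ldots,m$,
\begin{equation}\label{scheme}
\begin{aligned}
d_i^k&=\nabla_i f\big(x_{<i}^{k+1},\,x_i^k+\alpha_{k,i}v_i^k,\,x_{>i}^k\big),\\
x_i^{k+1}&=\mathbf{prox}_{\gamma_{k,i}g_i}\big[x_i^k-\gamma_{k,i}d_i^k+\beta_{k,i}v_i^k\big].
\end{aligned}
\end{equation}
Here $\gamma_{k,i}$ is the stepsize and $\alpha_{k,i},\beta_{k,i}$ are the inertial parameters. Scheme \eqref{scheme} is the multi-block form of iPALM \cite{pock}. For $\alpha_{k,i}=0$ it is the cyclic coordinate proximal inertial gradient descent (PIGD) of Sun, Qiao and Li \cite{sun}. For $m=1$ it contains the heavy-ball method \cite{polyak} and FISTA \cite{beck}.

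For coercive $F$, the authors of \cite{sun} proved a non-ergodic $O(1/k)$ rate for cyclic coordinate PIGD. That order is also available without inertia. Their stepsizes are proportional to $1-\beta_{k,i}$ and their inertial parameters do not increase, so one may hope that other parameters give $O(1/k^2)$. This paper rules out such an improvement for broad classes of parameters. The obstruction comes from the cyclic order, and it appears when $g_i\equiv0$ and $f$ is quadratic.

\subsection{Interpretation by Dynamical Systems}
The following calculation is only a motivation, and no proof depends on it. Let $f$ be quadratic with Hessian $A=I+B+B^*$, where $B$ is strictly block lower triangular. Let $u$ be a complex unit eigenvector of $A$ with a small eigenvalue $\mu$. Suppose that the parameters are constant and that $x^k\approx\xi(k)u$. Pairing \eqref{scheme} with $u$ suggests the system
\begin{equation}\label{ode}
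\kappa\,\ddot\xi(t)+(c+\ii s)\,\dot\xi(t)+\mu\,\xi(t)=0,\quad s=\im(u^*Bu).
\end{equation}
The parameters determine the real numbers $\kappa$ and $c$, but they have no influence on $s$.

When $s=0$, system \eqref{ode} is the heavy-ball equation. The choice $c=2\sqrt{\kappa\mu}$ then gives a decay rate of order $\sqrt\mu$. When $s\neq0$, the term $\ii s\dot\xi$ acts like a magnetic field, which turns the velocity sideways before it can build up. For small $\mu$, one characteristic root is close to $-\mu/(c+\ii s)$, and this gives a decay rate of at most $\mu/(2|s|)$ for every $c$. We have $s=0$ for one or two blocks. For $m\geq3$ blocks, $|s|$ can be close to $\frac12\cot(\pi/m)$.

\subsection{Related Works}
Block extrapolation with FISTA-type weights was used by Xu and Yin \cite{xu}. Pock and Sabach \cite{pock} observed that the weights $(k-1)/(k+2)$ work very well in iPALM, although their theory does not cover this choice. Accelerated coordinate methods are known for random sampling \cite{nesterov,fercoq} and for the cyclic order \cite{lin}. They change all blocks of the query point between some of their gradient evaluations, so they are not of the form \eqref{scheme}.

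Three works are closest to ours. Sun and Ye \cite{sunye} showed that cyclic coordinate descent without inertia can be slower than its randomized version by a factor of order $m^2$. The matrix in our Lemma \ref{le-hard} is a perturbation of their example. Kamri, Glineur, Hendrickx and Necoara \cite{kamri} gave numerical evidence that one accelerated randomized scheme loses its $O(1/k^2)$ rate in cyclic order. In sampling, the paper \cite{gibbs} compares several scans of a particular coordinate momentum update, and reports that the one-way deterministic scan fails to accelerate on an exchangeable target. Each of these results concerns a specific update. Our bounds hold over whole families of schedules and rules.

The full-gradient heavy-ball method does not attain the accelerated rates on general smooth convex functions \cite{goujaud,ma}. Those results need non-quadratic functions and do not apply to Nesterov-type extrapolation. Ours use quadratics and cover both kinds of inertia.

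We borrow several tools. The proof of Theorem \ref{th-any} is a rigorous form of local Fourier analysis \cite{brandt}. Lemma \ref{le-schwarz} uses the conformal mapping idea of Tannenbaum's gain-margin theory, which was applied to the heavy-ball method in \cite{wu}. The eigenvalue formula for relaxation in Appendix \ref{app-stat} is classical \cite{varga}.

\subsection{Contribution and Organization}
The main results are the following.

1. \textbf{Arbitrary schedules in high dimension:} Let $\alpha,\beta\in[0,1]$ and $\gamma L_i\in[0,2]$ be shared by the coordinates within each sweep. One quadratic in $O(N^{5/2}\log N)$ variables forces error $\Omega(LR^2/N)$ for all such schedules at once. For a prescribed coordinate-dependent schedule in the same ranges, the bound holds in sufficiently large dimension.

2. \textbf{Slowly varying schedules with three or more blocks:} Let $m\geq3$, and let the stepsizes be bounded away from zero. Block-dependent schedules of bounded variation cannot improve on the order $m/k$, and this order is sharp on quadratics. The result covers the schedules of \cite{sun} and the dynamic weights of iPALM.

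3. \textbf{Stationary rules with arbitrary memory:} For $m\geq3$ and $m\mu\to0$, we determine the best linear rate of all time-invariant linear block rules within a factor of two. Relaxation without inertia attains it up to that factor.

We do not settle the case of a fixed number of blocks with rapidly varying parameters or vanishing stepsizes.

Section II introduces the quadratic model and three lemmas. Sections III, IV and V treat the three settings above, and Section VI concludes. All proofs are in the appendices.

\section{Quadratic Model and Technical Lemmas}
\subsection{Normalized Quadratics}
From now on $g_i\equiv0$ and
$$f(x)=\tfrac12x^*Ax-\re(b^*x),$$
where $A$ is Hermitian. Complex entries are only a convenience. The parameters are real, so identifying $\CC^d$ with $\mathbb{R}^{2d}$ turns each complex instance into a real one with the same number of blocks.

For $0<\mu\leq 1$, let $\QQ_m(\mu)$ consist of the matrices with $m$ blocks, of any finite sizes, that satisfy
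$$A_{ii}=I\quad(i=1,\ldots,m),\qquad A\succeq\mu I.$$
Thus $L_i=1$ for all $i$. Let $\QQ_m$ be the union of these classes over $\mu$, and let $x^\star=A^{-1}b$ be the minimizer. We write
$$A=I+B+B^*,\qquad S:=\frac{B-B^*}{2\ii},$$
with $B$ strictly block lower triangular. Then $x^*Sx=\im(x^*Bx)$.

Let $\Gamma_k$ and $\Theta_k$ multiply block $i$ by $\gamma_{k,i}$ and by $\theta_{k,i}:=\beta_{k,i}-\gamma_{k,i}\alpha_{k,i}$, respectively. For $b=0$, scheme \eqref{scheme} becomes
\begin{equation}\label{linear}
v^{k+1}=\Theta_kv^k-\Gamma_k\big(Ax^k+Bv^{k+1}\big).
\end{equation}
We also put
$$s_m:=\tfrac12\cot(\pi/m).$$
For $m\geq3$ we have $s_m\geq 2/7$ and $m/11\leq s_m\leq m/6$.

\subsection{Technical Lemmas}
The first lemma bounds the magnetic term in \eqref{ode}.

\begin{lemma}\label{le-skew}
Let $m\geq3$, $A\in\QQ_m$, $\|x\|=1$ and $\lambda=x^*Ax$. Then $\lambda\leq m$ and
$$|x^*Sx|\leq\min\big\{m/2,\ s_m+\sqrt{m\lambda}\big\}.$$
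\end{lemma}

The second lemma gives a matrix with one slow direction, in which the magnetic term is nearly extremal. Its blocks are complex scalars.

\begin{lemma}\label{le-hard}
Let $m\geq3$, $\omega=e^{2\pi\ii/m}$ and $u=m^{-1/2}(\omega^j)_{j=1}^m$. For $0\leq\mu\leq\varepsilon\leq1$, define
$$A_{\mu,\varepsilon}:=\varepsilon I-(\varepsilon-\mu)uu^*+\tau\one\one^{\top},\quad \tau:=1-\varepsilon+\frac{\varepsilon-\mu}{m}.$$
This matrix has unit diagonal. Its eigenvalue is $\mu$ on $u$, $\varepsilon+m\tau$ on $\one$, and $\varepsilon$ on the orthogonal complement of these two vectors. Moreover, $u^*Su=-\tau s_m$.
\end{lemma}

The third lemma is a speed limit for a discrete form of \eqref{ode}. It needs no regularity of the parameters.

\begin{lemma}\label{le-speed}
Let $N\geq1$, $s\geq\max\{3,\sqrt N\}$ and $\mu=s/(52N)$. Let $\ell,a\in\CC$ satisfy
$$|\re\ell|\leq1,\qquad|\im\ell|\geq s,\qquad|a|\leq2\mu.$$
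Let $\xi_{-1}=\xi_0=1$ and $\eta_k=\xi_k-\xi_{k-1}$. Suppose that
\begin{equation}\label{scalar}
(1+\gamma_k\ell)\eta_{k+1}=\theta_k\eta_k-\gamma_k(a\xi_k+e_k)
\end{equation}
for $0\leq k<N$, where $\gamma_k\geq0$, $-\gamma_k\leq\theta_k\leq1$ and $|e_k|\leq\mu/N$. Then $|\eta_k|\leq1/(2N)$ and $|\xi_k|\geq1/2$ for $0\leq k\leq N$.
\end{lemma}

\section{Arbitrary Inertial Schedules}
In this section every block is one real coordinate. We use the following assumption.

\textbf{A1}: $\alpha_{k,i},\beta_{k,i}\in[0,1]$ and $\gamma_{k,i}\in[0,2]$ for all $k,i$.

\begin{theorem}\label{th-any}
Let $N\geq300$, $L=10\lceil\sqrt N\rceil$ and $\mu=L/(520N)$.

(a) There is $m_0=O(N^{5/2}\log N)$ with the following property. For each $m\geq m_0$ there are a real $m\times m$ matrix $A$ with unit diagonal and $\mu I\preceq A\preceq LI$, and a point $x^0\neq0$, such that scheme \eqref{scheme} applied to $f(x)=\frac12x^\top Ax$ satisfies
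\begin{equation}\label{any-result}
\|x^k-x^\star\|\geq\frac{\|x^0-x^\star\|}{16},\qquad 0\leq k\leq N,
\end{equation}
for every choice of parameters that obeys \textbf{A1} and does not depend on $i$.

(b) There is $m_1$, depending only on $N$, with the following property. For each $m\geq m_1$ and each prescribed choice of parameters obeying \textbf{A1}, possibly depending on $i$, inequality \eqref{any-result} holds for some $A$ and $x^0$ of the kind described in (a).

In both cases,
$$f(x^N)-\min f\geq\frac{L\|x^0-x^\star\|^2}{3\cdot10^5\,N}.$$
\end{theorem}

The instance in (a) is fixed before the parameters. Hence the bound also holds when they are chosen at random, by adaptive restarts, or with full knowledge of $f$. The method needs $\Omega(L/\mu)$ sweeps to reduce the distance by a constant factor. On the same instance, the full-gradient heavy-ball method with Chebyshev parameters needs $O(\sqrt{L/\mu})$ steps. The dimension $m_1$ in (b) comes from a pigeonhole argument and is very large.

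The upper bound on $\beta_{k,i}$ cannot be dropped. Follow a sweep with parameters $(\alpha,\beta,\gamma)=(0,t\bar\beta,t\bar\gamma)$ by a sweep with parameters $(0,1/t,0)$. As $t\to0$, these two sweeps tend to one full-gradient heavy-ball step with parameters $\bar\beta$ and $\bar\gamma$.

\section{Slowly Varying Schedules}
We now fix the number of blocks and let $k\to\infty$. The parameters may depend on the block, and the inertial parameters may have any sign.

\textbf{A2}: the parameters are prescribed and bounded, and $\inf_{k,i}\gamma_{k,i}>0$.

Let $\delta_k$ be the largest absolute change of any parameter from sweep $k$ to sweep $k+1$. The worst-case non-ergodic error is
$$W_k:=\sup\frac{f(x^k)-\min f}{\|x^0-x^\star\|^2},$$
where the supremum is over $A\in\QQ_m$, $b$, and $x^0\neq x^\star$.

\subsection{Sublinear Lower Bound}
\begin{theorem}\label{th-slow}
Let $m\geq3$ and let \textbf{A2} hold. Suppose that, for some $p>0$,
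\begin{equation}\label{slow-assump}
W_k=O(k^{-p})\quad\text{and}\quad\sum_{k\geq1}\delta_kk^{-p/2}<\infty.
\end{equation}
Then
$$\liminf_{k\to\infty}kW_k\geq\frac{\cot(\pi/m)}{192}.$$
In particular, every schedule that obeys \textbf{A2} and $\sum_{k\geq1}\delta_k/\sqrt k<\infty$ satisfies
$$\limsup_{k\to\infty}kW_k\geq\frac{\cot(\pi/m)}{192}.$$
\end{theorem}

Bounded variation, that is $\sum_k\delta_k<\infty$, is enough for the last statement. So it covers all monotone schedules that obey \textbf{A2}. These include the schedules of \cite{sun}, and the weights $(k-1)/(k+2)$ with any constant stepsizes. Taking $p=2$ shows more: under \textbf{A2}, the rate $O(1/k^2)$ is impossible whenever $\sum_{k\geq1}\delta_k/k<\infty$.

\subsection{Matching Upper Bound}
\begin{theorem}\label{th-upper}
Let $m\geq3$ and
\begin{equation}\label{relax}
\alpha_{k,i}=\beta_{k,i}=0,\qquad\gamma_{k,i}=\frac{2}{1+\cot(\pi/m)}.
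\end{equation}
Then $W_k\leq Cm/k$ for all $k\geq1$, where $C$ is an absolute constant.
\end{theorem}

Thus, among schedules of bounded variation that obey \textbf{A2}, the best order on $\QQ_m$ is $m/k$. Inertia can change only the absolute constant.

\section{Stationary Rules with Arbitrary Memory}
One may try to avoid the previous bounds by using more inertial terms. We therefore consider a class of methods with unlimited memory. When block $i$ is visited in sweep $k$, its partial gradient at a trial value $y_i$ equals $y_i-r_i^k$, where
$$r_i^k:=b_i-\sum_{j<i}A_{ij}x_j^{k+1}-\sum_{j>i}A_{ij}x_j^k.$$
Hence $r_i^k$ is all that partial gradients can reveal during this visit.

\begin{definition}
A \emph{stationary linear rule} $h$ consists of $m$ real sequences $(h_{i,l})_{l\geq0}$. It starts from $x^0=0$ and computes
$$x_i^{k+1}=\sum_{l=0}^kh_{i,l}\,r_i^{k-l},\qquad i=1,\ldots,m.$$
Its worst-case convergence factor is
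$$\rho_m(h,\mu):=\sup_{A\in\QQ_m(\mu),\,b}\ \limsup_{k\to\infty}\|x^k-x^\star\|^{1/k}.$$
\end{definition}

The sequences are arbitrary and may be tuned to $m$ and $\mu$. The class contains \eqref{scheme} with constant block-dependent parameters. It also contains versions with any number of inertial terms, with a fixed number of inner steps per block, or with exact block minimization.

The next lemma bounds the factor of every rule by a quantity that does not involve the rule. We write $\mathbf e_m$ for the last unit vector of $\CC^m$.

\begin{lemma}\label{le-schwarz}
Let $m\geq 3$, let $A\in\QQ_m(\mu)$ have complex scalar blocks, and put $y=A^{-1}\mathbf e_m$. If $\rho:=\rho_m(h,\mu)<1$, then
$$\frac{\rho^2}{1-\rho^2}\geq\frac{|y^*Sy|}{2y_m}.$$
\end{lemma}

\begin{theorem}\label{th-stat}
Let $m\geq3$ and $0<\varepsilon:=\sqrt{m\mu}<1/11$. Every stationary linear rule satisfies
\begin{equation}\label{stat-lower}
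1-\rho_m(h,\mu)\leq\frac{2\mu\tan(\pi/m)}{1-11\varepsilon}.
\end{equation}
The rule \eqref{relax}, which has no inertia, satisfies
\begin{equation}\label{stat-upper}
1-\rho_m(h,\mu)\geq(1-7\varepsilon)\,\mu\tan(\pi/m).
\end{equation}
\end{theorem}

For small $m\mu$, the best stationary rule therefore needs $\Theta(m/\mu)$ sweeps per digit of accuracy. Since $A\preceq mI$, the full-gradient heavy-ball method needs only $O(\sqrt{m/\mu})$ steps per digit.

Neither $m\geq3$ nor stationarity can be dropped. For $m=2$, successive over-relaxation has factor $1-\Theta(\sqrt\mu)$ by Young's theorem \cite{young}. For any $m$, a rule of period two can read the partial gradients in one sweep and move in the next. It can thereby run the full-gradient heavy-ball method.

\section{Conclusion}
With three or more blocks, a cyclic sweep can create a skew force that keeps momentum from accumulating. We turned this effect into lower bounds for bounded schedules in high dimension, for slowly varying schedules, and for stationary linear rules. For the last two classes, relaxation without inertia is optimal on quadratics up to a constant factor. It remains open whether a schedule obeying \textbf{A1}, with rapid variation or vanishing stepsizes, can beat the order $1/k$ for a fixed $m\geq3$.

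\appendices
\section{Proofs of Lemmas \ref{le-skew} and \ref{le-hard}}
Let $E$ be the $m\times m$ matrix with ones strictly below the diagonal and zeros elsewhere, and put $\Sigma=(E-E^\top)/(2\ii)$. The row sums give $\|\Sigma\|\leq m/2$. Let $\omega=e^{2\pi\ii/m}$. The vectors $u^{(r)}=m^{-1/2}(\omega^{rj})_j$, $1\leq r<m$, form an orthonormal basis of $\one^\perp$. Summing a geometric series shows that $Eu^{(r)}-u^{(r)}/(\omega^r-1)$ is a multiple of $\one$. So the compression of $\Sigma$ to $\one^\perp$ is diagonal in this basis, with entries
\begin{equation}\label{cot}
\im\frac1{\omega^r-1}=-\frac12\cot\frac{\pi r}{m}\in[-s_m,s_m].
\end{equation}

For Lemma \ref{le-skew}, write $A=V^*V$ with block columns $V_j$, and put $y_j=V_jx_j$. Since $V_j^*V_j=I$, the stacked vector $y$ has norm one. Thus $\lambda=\|\sum_jy_j\|^2\leq m$. Also $x^*Sx=y^*(\Sigma\otimes I)y$, which gives the bound $m/2$. Let $\hat y$ be obtained by subtracting the mean of the $y_j$ from each of them. Then $\|\hat y\|\leq1$ and $\|y-\hat y\|^2=\lambda/m$. By \eqref{cot},
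$$|x^*Sx|\leq s_m\|\hat y\|^2+2\|\Sigma\|\,\|y-\hat y\|\leq s_m+\sqrt{m\lambda}.$$

For Lemma \ref{le-hard}, the diagonal entries equal $\varepsilon-(\varepsilon-\mu)/m+\tau=1$. The eigenvalues follow from $u\perp\one$. The strictly lower part of $uu^*$ contributes a real multiple of $\sum_{j>l}|u_j|^2|u_l|^2$ to $u^*Bu$. Hence $u^*Su=\tau u^*\Sigma u=-\tau s_m$.

\section{Proof of Lemma \ref{le-speed}}
Put $q=\mu/s=1/(52N)$, $c_k=-(a\xi_k+e_k)/\ell$ and $\chi=|\ell|/|\im\ell|$. Then $1\leq\chi^2\leq1+1/N$, so $\chi^N<2$. For every $\gamma\geq0$,
\begin{equation}\label{denom}
|1+\gamma\ell|\geq\max\{1/\chi,\ \gamma s\}.
\end{equation}
Here $1/\chi$ is the distance from $-1$ to the line $\mathbb{R}\ell$. Recursion \eqref{scalar} is equivalent to
$$(1+\gamma_k\ell)(\eta_{k+1}-c_k)=\theta_k\eta_k-c_k.$$

We use induction. Let $k<N$, and suppose that $|\eta_j|\leq1/(2N)$ for $j\leq k$. Then $|\xi_j|\leq3/2$ for $j\leq k$, and therefore
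$$|c_j|\leq4q\ \ (j\leq k),\qquad|c_{j+1}-c_j|\leq3q/N\ \ (j<k).$$
Define $D_j=\max\{|\eta_j-c_j|,8q\}$. Then $|c_j|\leq D_j/2$ and $|\eta_j|\leq3D_j/2$. We claim that
\begin{equation}\label{disc}
|\eta_{j+1}-c_j|\leq\chi D_j,\qquad j\leq k.
\end{equation}
If $\theta_j\geq0$, then $\theta_j\eta_j-c_j$ is a convex combination of $\eta_j-c_j$ and $-c_j$. Its modulus is at most $D_j$, so \eqref{denom} gives the claim. If $\theta_j<0$, then $|\theta_j|\leq\gamma_j$, and \eqref{denom} gives
$$|\eta_{j+1}-c_j|\leq\frac{|\eta_j|}{s}+\chi|c_j|\leq\frac{D_j}2+\frac{\chi D_j}{2}\leq\chi D_j.$$

By \eqref{disc}, $D_{j+1}\leq\chi D_j+3q/N$ for $j<k$. Since $\eta_0=0$, we have $D_0=8q$, and hence $D_k\leq11\chi^kq$. It follows that
$$|\eta_{k+1}|\leq\chi D_k+|c_k|\leq26q=\frac1{2N}.$$
This closes the induction. Summing the bounds on $\eta_j$ gives $|\xi_k|\geq1/2$.

\section{Proof of Theorem \ref{th-any}}
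\emph{The instance.} Note that $180\leq L\leq N$ and $\mu\leq1/520$. Put
$$M=(N+1)L,\qquad m_0=\lceil M(N+3)\log(2600N)\rceil.$$
For $m\geq m_0$, define
$$A=\mu I+(1-\mu)J,\qquad J_{jl}=\max\Big\{1-\frac{|j-l|}{L},0\Big\}.$$
Let $P(z)=\sum_{j=0}^{L-1}z^j$. The Toeplitz matrix $J$ has the Fej\'er symbol $P(z)P(1/z)/L$, which lies in $[0,L]$ on the unit circle. Hence $\mu I\preceq A\preceq LI$, and $A$ has unit diagonal. Let
$$x_j^0=\cos(2\pi j/L)\quad\text{for }M<j\leq2M,$$
and let $x_j^0=0$ otherwise. Since $L$ divides $M$, we have $\|x^0\|^2=M/2$.

\emph{Support and growth.} Let the parameters be as in (a). Then $\Gamma_k=\gamma_kI$ and $\Theta_k=\theta_kI$, with $-\gamma_k\leq\theta_k\leq1$. One sweep extends the support of the iterates to the left by fewer than $L$ places. Thus
\begin{equation}\label{support}
x_j^k=0\qquad\text{for }j\leq L,\ k\leq N.
\end{equation}
The symmetric part of $I+\gamma_kB$ is $(1-\gamma_k/2)I+(\gamma_k/2)A\succeq\mu I$. So \eqref{linear} yields $\|v^{k+1}\|\leq(2\|v^k\|+2L\|x^k\|)/\mu$. Consequently, $\max\{\|x^k\|,\|v^k\|\}$ grows by a factor of at most $5L/\mu=2600N$ per sweep, and
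\begin{equation}\label{growth}
\|x^k\|\leq(2600N)^N\|x^0\|,\qquad k\leq N.
\end{equation}

\emph{A test functional.} Put $r=e^{-1/M}$, $z_0=e^{2\pi\ii/L}$, $z=rz_0$ and $\Phi(x)=\sum_{j=1}^mx_jz^j$. Since $\sum_{j\geq1}r^{2j}\leq M/2$,
\begin{equation}\label{phi1}
|\Phi(x)|\leq\|x\|\,\|x^0\|.
\end{equation}
On the other hand,
\begin{equation}\label{phi2}
\re\Phi(x^0)=\sum_jr^j(x_j^0)^2\geq e^{-2}\|x^0\|^2\geq\|x^0\|.
\end{equation}
Define
$$\Lambda(\zeta)=(1-\mu)\sum_{d=1}^{L-1}\Big(1-\frac dL\Big)\zeta^d,$$
and put $\ell=\Lambda(z)$ and $a=1+\Lambda(z)+\Lambda(1/z)$.

By \eqref{support}, $\Phi(B^\top x^k)=\Lambda(1/z)\Phi(x^k)$ for $k\leq N$. For any $x$, the difference $\Phi(Bx)-\ell\Phi(x)$ consists of the terms cut off at the right end. There are at most $L^2$ such terms, each of modulus at most $r^m\|x\|$.

Now apply $\Phi$ to \eqref{linear}, using
$$Ax^k+Bv^{k+1}=x^k+B^\top x^k+Bx^{k+1}.$$
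We find that $\xi_k:=\Phi(x^k)/\Phi(x^0)$ satisfies \eqref{scalar} with
$$e_k=\frac{\Phi(Bx^{k+1})-\ell\Phi(x^{k+1})}{\Phi(x^0)}.$$
By \eqref{growth}, \eqref{phi2} and $m\geq m_0$,
$$|e_k|\leq L^2r^m(2600N)^N\leq\frac{L^2}{(2600N)^3}\leq\frac\mu N.$$

\emph{The numbers $\ell$ and $a$.} A direct summation gives
$$\Lambda(z_0)=\frac{1-\mu}{z_0^{-1}-1}=(1-\mu)\Big(-\frac12+\ii s_L\Big).$$
Moreover, $|\ell-\Lambda(z_0)|\leq\sum_{d<L}d/M\leq L^2/(2M)\leq1/2$. Since $s_L\geq L/7$ for $L\geq180$, we obtain
$$|\re\ell|\leq1,\qquad|\im\ell|\geq L/10=:s.$$
Here $s=\lceil\sqrt N\rceil$ and $\mu=s/(52N)$.

Next, $a=\mu+(1-\mu)P(z)P(1/z)/L$. The polynomial $P$ vanishes at $z_0$ and at $1/z_0$. For $0\leq j<L$ we have $1-r^j\leq j/M$ and $r^{-j}-1\leq2j/M$. Hence $|P(z)|\leq L^2/(2M)$ and $|P(1/z)|\leq L^2/M$. Since $N\geq300$,
$$|a-\mu|\leq\frac{L^3}{2M^2}=\frac{L}{2(N+1)^2}\leq\mu.$$

All conditions of Lemma \ref{le-speed} now hold, so $|\xi_k|\geq1/2$. With \eqref{phi1} and \eqref{phi2}, this gives
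\begin{equation}\label{fifteen}
\|x^k\|\geq\frac{\|x^0\|}{2e^2}>\frac{\|x^0\|}{15},\qquad k\leq N.
\end{equation}
Part (a) follows because $x^\star=0$.

\emph{Part (b).} Consider the instance with $m_0$ coordinates. Its iterates $x^1,\ldots,x^N$ are polynomials in the $3Nm_0$ parameters. They are therefore uniformly continuous on the box given by \textbf{A1}. By \eqref{fifteen}, there is $\delta>0$, depending only on $N$, such that \eqref{any-result} holds whenever the schedules of all $m_0$ coordinates lie within $\delta$ of each other.

The schedule of one coordinate over $N$ sweeps is a point of $([0,1]^2\times[0,2])^N$. Cover this set by $n$ sets of diameter at most $\delta$, and put $m_1=nm_0$. If $m\geq m_1$, one of these sets contains the schedules of $m_0$ coordinates. Place the instance on those coordinates, keeping their order. On the remaining coordinates, use the identity matrix and initial value zero. They stay at zero, so \eqref{any-result} holds.

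Finally, $f(x^N)\geq\frac\mu2\|x^N\|^2\geq\mu\|x^0\|^2/512$, and $512\cdot520<3\cdot10^5$.

\section{Proof of Theorem \ref{th-slow}}
Take $A=A_{\mu,1/2}$ from Lemma \ref{le-hard} with $0<\mu\leq1/4$, and let $b=0$ and $x^0=u$. Then $\tau\geq1/2$. Write
$$x^k=\xi_ku+\sigma^k,\qquad\sigma^k\perp u,\qquad\eta_k=\xi_k-\xi_{k-1}.$$
Put $\epsilon_k=k^{-p/2}$. Below, $O(\cdot)$ refers to large $k$. Its constants and thresholds may depend on $m$ and on the schedule, but not on $\mu$.

\emph{The velocity is small.} We have $(x^k)^*Ax^k\leq2W_k$. Also $A\preceq mI$, and $A\succeq\frac12I$ on $u^\perp$. Thus \eqref{slow-assump} gives
$$\|\sigma^k\|=O(\epsilon_k),\qquad\|Ax^k\|=O(\epsilon_k).$$
Divide the first two rows of \eqref{linear} by $u_1$ and $u_2$, respectively. This yields
\begin{align}
\eta_{k+1}&=\theta_{k,1}\eta_k+O(\epsilon_k),\label{row1}\\
(1+\gamma_{k,2}\ell_2)\eta_{k+1}&=\theta_{k,2}\eta_k+O(\epsilon_k),\label{row2}
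\end{align}
where $\ell_2=A_{21}u_1/u_2=\tau/\omega-(1/2-\mu)/m$. Substituting \eqref{row1} into \eqref{row2} gives
$$\big[\theta_{k,1}(1+\gamma_{k,2}\ell_2)-\theta_{k,2}\big]\eta_k=O(\epsilon_k).$$
The imaginary part of the bracket is $-\theta_{k,1}\gamma_{k,2}\tau\sin(2\pi/m)$. Since $m\geq3$ and $\inf_k\gamma_{k,2}>0$, it follows that $\theta_{k,1}\eta_k=O(\epsilon_k)$. Then \eqref{row1} gives $\eta_{k+1}=O(\epsilon_k)$. We conclude that $\|v^k\|=O(\epsilon_k)$.

\emph{The displacement is small.} Put
$$Q_k=\Gamma_k^{-1}\Theta_k,\qquad R_k=\Gamma_k^{-1}-Q_k+B,\qquad c_k=u^*R_ku.$$
The matrices $\Gamma_k$ and $Q_k$ are real and diagonal. So $\im c_k=-\tau s_m$ by Lemma \ref{le-hard}, and $|c_k|\geq s_m/2$. Multiplying \eqref{linear} on the left by $c_k^{-1}u^*\Gamma_k^{-1}$ gives
$$\eta_{k+1}=-\frac{\mu\xi_k}{c_k}-\frac{u^*R_k}{c_k}(\sigma^{k+1}-\sigma^k)-\frac{u^*Q_k}{c_k}(v^{k+1}-v^k).$$
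By \textbf{A2}, the row vectors $u^*R_k/c_k$ and $u^*Q_k/c_k$ are bounded, and their increments are $O(\delta_k)$. Sum over $k_0\leq k<n$, and apply summation by parts to the last two terms. Their total is
$$O\Big(\epsilon_{k_0}+\sum_{k\geq k_0}\delta_k\epsilon_k\Big).$$
By \eqref{slow-assump}, we can fix $k_0$, independent of $\mu$ and $n$, for which this total has modulus at most $1/8$.

The iterate $x^{k_0}$ is a polynomial in $\mu$. It equals $u$ at $\mu=0$, because then $Au=0$. Hence $|\xi_{k_0}-1|\leq1/8$ for all sufficiently small $\mu$. For such $\mu$ and all $n\geq k_0$,
$$|\xi_n-1|\leq\frac14+\frac{2\mu}{s_m}\sum_{k=k_0}^{n-1}|\xi_k|.$$
For large $N$, choose $\mu=s_m/(12N)$. Induction gives $|\xi_n-1|\leq1/2$ for $k_0\leq n\leq N$. Therefore
$$W_N\geq\frac\mu2|\xi_N|^2\geq\frac{s_m}{96N}=\frac{\cot(\pi/m)}{192N}.$$

For the last statement, either $\limsup_kkW_k=\infty$, or \eqref{slow-assump} holds with $p=1$.

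\section{Proof of Theorem \ref{th-upper}}
Put $a=s_m$. With \eqref{relax}, we have $\gamma^{-1}I+B=aI+\ii S+A/2$. One sweep therefore multiplies $x^k-x^\star$ by
\begin{equation}\label{iter}
I-(aI+\ii S+A/2)^{-1}A.
\end{equation}
It follows that one sweep multiplies $A^{1/2}(x^k-x^\star)$ by $Z=(2I-K)(2I+K)^{-1}$, where
$$K=A^{1/2}(aI+\ii S)^{-1}A^{1/2}.$$
Lemma \ref{le-skew} gives $\|A\|\leq m$ and $\|S\|\leq m/2$. Since $m/11\leq a\leq m/6$, the numerical range of $K$ lies in
$$\Omega=\{z:|\im z|\leq6\re z,\ |z|\leq11\}.$$
Moreover,
\begin{equation}\label{coercive}
\frac{K+K^*}{2}\succeq\frac{a}{a^2+m^2/4}A\succeq\frac{A}{3m}.
\end{equation}
In particular, $\|Z\|\leq1$.

The Crouzeix--Palencia theorem \cite{crouzeix} concerns any function $\varphi$ that is analytic near the numerical range of $K$. It states that $\|\varphi(K)\|$ is at most $1+\sqrt2$ times the maximum of $|\varphi|$ on that range. On $\Omega$,
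$$\Big|\frac{2-z}{2+z}\Big|^2=1-\frac{8\re z}{|2+z|^2}\leq e^{-c|z|}$$
with an absolute constant $c>0$. Taking $\varphi(z)=z\big(\frac{2-z}{2+z}\big)^k$ gives $\|Z^kK\|\leq C'/k$ with an absolute constant $C'$. By \eqref{coercive},
$$\|Z^kA^{1/2}\|^2=\|Z^kA(Z^*)^k\|\leq3m\|Z^kK\|\leq\frac{3C'm}{k}.$$
The result follows from $2(f(x^k)-\min f)=\|Z^kA^{1/2}(x^0-x^\star)\|^2$.

\section{Proof of Lemma \ref{le-schwarz}}
Fix $r\in(\rho,1)$, and let $\mathcal D=\{w\in\CC:|w|<1/r\}$.

\emph{Transfer functions.} Put $H_i(w)=\sum_lh_{i,l}w^l$, and let $H$ multiply block $i$ by $H_i$. For any matrix in $\QQ_m(\mu)$, define $T(w)$ by
$$T(w)b=\sum_{k\geq0}(x^{k+1}-x^k)w^k.$$
By the definition of $\rho$, the function $T$ is analytic on $\mathcal D$, and $T(1)$ is the inverse of the matrix. In terms of formal power series, the rule reads
\begin{equation}\label{transfer}
\big[I+H(B+wB^*)\big]T=H.
\end{equation}
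The bracket is invertible as a formal series, because its constant term is unit lower triangular. For the identity matrix, $T=H$. Hence each $H_i$ is analytic on $\mathcal D$, with $H_i(1)=1$ and $H_i'(1)$ real.

For the given matrix $A$, put $t=T_{mm}$, so that $t(1)=y_m>0$. Near $w=1$ we have $T^{-1}=H^{-1}+B+wB^*$. Differentiation gives $t'(1)=y^*(H'(1)-B^*)y$, and thus
\begin{equation}\label{imt}
\im t'(1)=y^*Sy.
\end{equation}

\emph{Mixing $A$ with its conjugate.} Write
$$A=\begin{pmatrix}\tilde A&a\\a^*&1\end{pmatrix}.$$
For $p\in[0,1]$, define
$$A^{(p)}=\begin{pmatrix}\tilde A&0&\sqrt p\,a\\0&\overline{\tilde A}&\sqrt{1-p}\,\bar a\\\sqrt p\,a^*&\sqrt{1-p}\,\bar a^*&1\end{pmatrix}.$$
For $j<m$, block $j$ consists of the $j$th coordinates of the first two groups. The last coordinate is block $m$. All diagonal blocks are then identity matrices.

Evaluate the quadratic form of $A^{(p)}-\mu I$ at $(x',x'',\zeta)$. It equals the form of $A-\mu I$ at $(x',\sqrt p\,\zeta)$ plus the form of $\bar A-\mu I$ at $(x'',\sqrt{1-p}\,\zeta)$. Hence $A^{(p)}\in\QQ_m(\mu)$.

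The matrix $\tilde A\oplus1$ also lies in $\QQ_m(\mu)$. So the transfer function $\tilde T$ of $\tilde A$ under the first $m-1$ block rules is analytic on $\mathcal D$. Define the analytic functions
$$D_+(w)=1-wH_m(w)\,a^*\tilde T(w)a,\qquad D_-(w)=\overline{D_+(\bar w)}.$$

Let $t_p$ be the last diagonal entry of the transfer function of $A^{(p)}$, so that $t_1=t$. By \eqref{transfer}, the first group of the last column equals $-w\sqrt p\,t_p\tilde Ta$. The second group has the analogous form with $\sqrt{1-p}$, $\bar a$ and $\overline{\tilde T(\bar w)}$, since the $h_{i,l}$ are real. Substituting both into the last row gives
$$t_p\cdot\big(pD_++(1-p)D_-\big)=H_m\quad\text{on }\mathcal D.$$
Suppose that $pD_++(1-p)D_-$ vanishes at a point of $\mathcal D$. Then $H_m$ vanishes there, so $D_+=D_-=1$ at that point, which is a contradiction. This holds for every $p\in[0,1]$. Therefore $\Psi:=D_+/D_-$ is analytic on $\mathcal D$ and omits $(-\infty,0]$.

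\emph{The Schwarz lemma.} Clearly $\Psi(0)=1$. Since $D_+(1)=1/y_m$ is real, also $\Psi(1)=1$. From $D_+=H_m/t$ near $w=1$ and \eqref{imt},
$$\Psi'(1)=2\ii\,\im\frac{D_+'(1)}{D_+(1)}=-2\ii\,\frac{y^*Sy}{y_m}.$$
With the principal square root, $\varphi=(\sqrt\Psi-1)/(\sqrt\Psi+1)$ maps $\mathcal D$ into the unit disc and vanishes at $0$ and $1$. The Schwarz lemma, applied at both zeros, gives
$$|\varphi(w)|\leq r|w|\cdot\frac{r|w-1|}{|1-r^2w|}.$$
Hence
$$\frac{|y^*Sy|}{2y_m}=\frac{|\Psi'(1)|}{4}=|\varphi'(1)|\leq\frac{r^2}{1-r^2}.$$
Letting $r\downarrow\rho$ completes the proof.

\section{Proof of Theorem \ref{th-stat}}\label{app-stat}
\emph{Proof of \eqref{stat-lower}.} We may assume that $\rho:=\rho_m(h,\mu)<1$. Take $A=A_{\mu,\varepsilon}$ with $\varepsilon=\sqrt{m\mu}$. By Lemma \ref{le-hard}, $y=A^{-1}\mathbf e_m=y'+y''$, where
$$y'=\Big(\frac1\mu-\frac1\varepsilon\Big)\frac{u}{\sqrt m},\qquad y''=\frac{\mathbf e_m}{\varepsilon}-\Big(\frac1\varepsilon-\frac1{\varepsilon+m\tau}\Big)\frac{\one}{m}.$$
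Thus $\|y'\|_1=1/\mu-1/\varepsilon$ and $\|y''\|_1\leq2/\varepsilon$. Also
$$y_m\leq\frac1{m\mu}+\frac1\varepsilon=\frac{1+\varepsilon}{m\mu}.$$
The entries of $A$ have modulus at most $1$, so those of $S$ have modulus at most $1/2$. Consequently,
\begin{align*}
|y^*Sy-y'^*Sy'|&\leq\|y'\|_1\|y''\|_1+\tfrac12\|y''\|_1^2\\
&\leq\frac2{\varepsilon\mu}\leq7\varepsilon\,\frac{s_m}{m\mu^2},
\end{align*}
where the last step uses $s_m\geq2/7$. Since $\mu/\varepsilon\leq\varepsilon$ and $\tau\geq1-\varepsilon$,
$$|y'^*Sy'|=\Big(1-\frac\mu\varepsilon\Big)^2\frac{\tau s_m}{m\mu^2}\geq(1-3\varepsilon)\frac{s_m}{m\mu^2}.$$
Lemma \ref{le-schwarz} now gives
$$\frac{\rho^2}{1-\rho^2}\geq\frac{1-10\varepsilon}{1+\varepsilon}\cdot\frac{s_m}{2\mu}\geq(1-11\varepsilon)\frac{s_m}{2\mu}.$$
Inequality \eqref{stat-lower} follows from $2(1-\rho)\leq(1-\rho^2)/\rho^2$ and $1/s_m=2\tan(\pi/m)$.

\emph{Proof of \eqref{stat-upper}.} Let $A\in\QQ_m(\mu)$ and $a=s_m$. Let $z$ be an eigenvalue of \eqref{iter} with unit eigenvector $x$. Put $\lambda=x^*Ax\in[\mu,m]$ and $s=x^*Sx$. Then $(1-z)(a+\ii s+\lambda/2)=\lambda$, so
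$$1-|z|^2=\frac{2a\lambda}{(a+\lambda/2)^2+s^2}\geq\frac{a\lambda}{(a+\sqrt{m\lambda})^2}.$$
Here we used Lemma \ref{le-skew} and $\lambda/2\leq\sqrt{m\lambda}$. The right side increases with $\lambda$. Therefore
$$1-|z|\geq\frac{1-|z|^2}{2}\geq\frac{\mu}{2a}\Big(1+\frac\varepsilon a\Big)^{-2}\geq(1-7\varepsilon)\,\mu\tan\frac\pi m.$$
This holds for every eigenvalue, which proves \eqref{stat-upper}.

\end{document}
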